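Claude

*Autonomous unpublished manuscript*

Method

# Cubic sample size thresholds for Dendrix when driver and passenger genes are equally often mutated

Genes in a cancer pathway tend to be mutated in different patients. The Dendrix algorithms of Vandin, Upfal, and Raphael use this exclusivity to find a pathway of $k$ genes among $n$. Their Markov chain Monte Carlo (MCMC) algorithm was meant, in part, to work with fewer patients than their greedy algorithm. We determine how much it can save when a random exclusive pathway covers a fixed fraction $r$ of the $m$ patients and its genes are mutated as often as independent passenger genes. Our results are asymptotic, with $k\to\infty$, $k=n^{o(1)}$, and $m$ at least a large multiple of $k\ln n$.

For $r\ne\ln 2$, the chain at its best temperature and from its worst start finds the pathway in
$$n^{\Theta\left(1+\sqrt{k^3\ln n/m}\right)}$$
steps. Polynomial time therefore takes order $k^3\ln n$ patients. We show that this is also the threshold of the greedy algorithm, although $O(k^2\ln n)$ patients suffice for a test on pairs.

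For small coverage, a random start meets the same barrier. For every $a$ and all sufficiently small $r$, the chain at any prescribed temperature misses the pathway for $n^a$ steps when $m$ is below a small multiple of $k^3\ln n$. Finally, for an open range of unequal frequencies, the randomly started chain needs $n^{\Omega(k)}$ steps at every temperature, however many patients are sequenced.

[Proofs are in the Supplemental Material, after the references.]

---

Driver mutations are hard to recognize by frequency alone, because different tumors alter the same pathway through different genes. Vandin et al. (2012a) proposed searching for gene sets that cover many patients with little overlap, and gave two algorithms for doing so. They proved that a greedy algorithm finds the pathway in a Gene Independence Model, given enough patients. Their bound exceeded the size of available cohorts, which was one reason they turned to MCMC. They proved that their chain mixes rapidly for some positive inverse temperature $c$.

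Rapid mixing at some temperature does not imply that the chain ever visits the pathway. Later work studied generative models (Vandin et al. 2012b) and the number of samples needed to identify a pathway statistically (Vandin et al. 2016). To our knowledge, the number of patients that the chain itself needs has not been determined. The natural test case is one that the original paper singles out, in which frequency says nothing about which genes are drivers. There the bound in their Theorem 3 is of order at least $k^4\ln n$.

Local chains are known to fall short in other planted problems, including planted clique (Jerrum 1992) and group testing (Lovig and Zadik 2024). The closest results concern Gaussian sparse principal component analysis. Ben Arous et al. (2020) proved lower bounds from free energy wells, and Chen et al. (2024) located the low-temperature MCMC threshold up to polylogarithmic factors. Such bottleneck arguments use a specially chosen start. Ben Arous et al. expected their bounds to hold from a uniform start, but left this unproved. For planted clique, Chen et al. (2022) treated the empty start at inverse temperatures $o(\log n)$ and $\omega(\log n)$.

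We prove matching bounds for Dendrix, with no logarithmic loss in the sample size and no excluded temperatures. They give the exponent of the running time, up to a constant factor, throughout the range from $k\ln n$ to $k^3\ln n$ patients. For pathways of small coverage we also treat the uniform start at all temperatures. The main obstacle there is that making independent columns exclusive changes a constant fraction of their mutations, which can change the stationary weight of a gene set by a superpolynomial factor.

## Results

A mutation matrix $A$ has one row for each of $m$ patients and one binary column $A_g$ for each of $n$ genes. Let $\Gamma(M)$ be the set of patients with a mutation in the gene set $M$. The Dendrix weight is
$$W(M)=2|\Gamma(M)|-\sum_{g\in M}|\Gamma(g)|.$$

In our Equal Frequency Model, every gene is mutated with probability $p=r/k$. The $k$ genes of the pathway $S$ are mutually exclusive, and all other genes are independent passengers (see Methods). The *overlap* of a set $M$ is $|M\cap S|$.

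Two quantities compete. Each pathway gene already in $M$ gives a further pathway gene an advantage of order $mp^2$ over a typical passenger. The best passengers gain order $\sqrt{mp\ln n}$ by chance. The two effects balance at an overlap of order
$$\Lambda=\frac{\sqrt{mp\ln n}}{mp^2}=\sqrt{\frac{k^3\ln n}{r^3m}}.$$
This quantity governs both algorithms (Table 1).

**Table 1.** Numbers of patients in the Equal Frequency Model, for fixed $r$

| Procedure | Patients |
|---|---|
| Exhaustive search for the maximum weight set | $O(k\ln n)$ |
| Search for pairs of genes never mutated together | $O(k^2\ln n)$ |
| Greedy algorithm | $\Theta(k^3\ln n)$ |
| MCMC in polynomial time (best $c$, worst start, $r\neq\ln2$) | $\Theta(k^3\ln n)$ |

### The greedy algorithm

The greedy algorithm succeeds when $\Lambda$ is below a small constant and fails when $\Lambda$ is above a large constant (Theorem 1). In this model, the exponent 4 in the original guarantee can be lowered to 3 and no further.

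### The MCMC algorithm at its best temperature

With a suitable $c$, the chain finds $S$ from every start in $n^{3+O(\Lambda)}$ steps (Theorem 2). For $r\ne\ln2$, no choice of $c$ reduces the worst-start time below $n^{\Omega(\Lambda)}$, even if $c$ is tuned to the data (Theorem 3). This lower bound covers every chain that swaps one gene at a time and has the Dendrix stationary distribution.

For example, take $m=\lceil3\ln n/p^2\rceil$. Checking pairs of genes finds $S$ in time $O(n^2m)$, while the best-tuned chain needs $n^{\Theta(\sqrt k)}$ steps from its worst start.

### The MCMC algorithm from a random start

For any exponent $a$ and sufficiently small $r$, a uniformly started chain also needs $\Omega(k^3\ln n)$ patients to succeed in $n^a$ steps (Theorem 4).

The proof uses the fact that a reversible chain has a bounded supply of entropy to dissipate, however long it runs. On data with no pathway, very little of this supply is spent on any fixed set of $k$ genes. We show that this remains true when those genes are made exclusive. Liu et al. (2024) used the same entropy budget to obtain positive results for slowly mixing chains. Das and Schramm (2026) compare planted and null dynamics in tensor principal component analysis.

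### Unequal frequencies

Making the drivers more frequent than the passengers can make the chain much slower. Suppose that $S$ covers every patient and passengers have frequency $0.9/k$. With $O(k\ln n)$ patients, the pathway genes are the $k$ most frequently mutated, and the greedy algorithm finds them.

However, $k$ passengers already cover more than half of the patients, so an extra mutation lowers their weight on average. The chain is therefore repelled by the drivers. It needs $n^{\Omega(k)}$ steps from a random start, at every temperature and for arbitrarily large $m$ (Theorem 5).

## Discussion

For $r\ne\ln 2$ and equal frequencies, MCMC improves on the greedy sample size by at most a constant factor if it must succeed from every start within a fixed polynomial time. The weight function already identifies the pathway with $O(k\ln n)$ patients, so the loss comes from searching it by single swaps. The sequence $k,k^2,k^3$ in Table 1 parallels the "geometric rule" of Chen et al. (2024). We do not prove that the first two entries are optimal.

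Two cases remain open. Theorem 3 excludes the single value $r=\ln2$. For the uniform start with equal frequencies, we need $r$ to be small in terms of the exponent $a$, and we do not prove a superpolynomial bound at one fixed $r$. The constants are not optimized, and these asymptotic results do not call into question any particular gene set reported by Dendrix.

## Methods

### Model and algorithms

**Definition 1 (Equal Frequency Model).** Fix $0<r\le1$, let $p=r/k$, and let $S$ be a set of $k$ genes. Patients are independent. In each patient, with probability $r$ one uniformly chosen gene of $S$ is mutated, and otherwise none is. Every other gene is mutated with probability $p$, independently of everything else.

Throughout, $n\to\infty$, $k\to\infty$, $k=n^{o(1)}$, and $m\ge Kk\ln n$. Here $K$ is a sufficiently large constant depending on the fixed parameters of the statement. "With high probability" (w.h.p.) means with probability $1-o(1)$.

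When $m/k^3\to\infty$, the matrix w.h.p. satisfies the Gene Independence Model of Vandin et al. (2012a), with $W(S)=(r+o(1))m$. Indeed, $S$ has maximum weight by Theorem 1. Their balance condition holds for any fixed $d>0$, because $\sum_{g\in S}\big||\Gamma(g)|-mp\big|$ has mean at most $k\sqrt{mp}=o(mp)$.

The *greedy algorithm* starts from a pair of maximum weight and repeatedly adds the gene that maximizes the weight, until it has $k$ genes.

The *Dendrix chain* moves on the family $\Omega$ of $k$-sets of genes. From $M$, it picks a uniform $v\in M$ and a uniform gene $w$. If $w\notin M$, it moves to $M'=M-v+w$ with probability $\min\{1,e^{c(W(M')-W(M))}\}$. Otherwise it stays. Its stationary distribution is $\pi_c(M)\propto e^{cW(M)}$. Write $\Omega_j$ for the sets of overlap $j$.

### Threshold for the greedy algorithm

**Theorem 1.** *In the Equal Frequency Model, there is an absolute constant $C$ such that w.h.p.:*

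1. *$S$ is the unique $k$-set of maximum weight.*
2. *If $m\ge3\ln n/p^2$, two genes are never mutated together exactly when both are in $S$.*
3. *The greedy algorithm returns $S$ if $\Lambda\le1/C$, and does not if $\Lambda\ge C$.*

Parts 1 and 2 are elementary and are included for comparison.

### Running time of the MCMC algorithm

**Theorem 2.** *In the Equal Frequency Model, there are an absolute constant $C$ and a choice $c=c(n,m,k,r)$ with the following property. W.h.p., from every start, the Dendrix chain visits $S$ within $n^{3+C\Lambda}$ steps with probability $1-o(1)$.*

**Theorem 3.** *In the Equal Frequency Model with $r\ne\ln2$, let $\kappa=|2e^{-r}-1|$ and suppose that $\ell=\lfloor\kappa\Lambda/128\rfloor\ge1$. Then w.h.p., simultaneously for all $c\ge0$,*
$$\pi_c(\Omega_\ell)\le n^{-\ell/3}\,\pi_c(\Omega_0).$$
*Consequently, any single-swap chain with stationary distribution $\pi_c$, started from $\pi_c(\cdot\mid\Omega_0)$, reaches overlap $\ell$ within $t$ steps with probability at most $tn^{-\ell/3}$.*

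A chain that lacks some gene of $S$ needs $\Omega(n)$ steps just to propose it. Theorems 2 and 3 therefore give the following.

**Corollary.** *For $r\ne\ln2$, w.h.p. the median time for the Dendrix chain to visit $S$, maximized over starts and then minimized over $c\ge 0$, is $n^{\Theta(1+\Lambda)}$.*

Theorem 3 also limits any extension of the rapid mixing theorem of Vandin et al. (2012a). For $\epsilon=\pi_c(S)/2$, it shows that the $\epsilon$-mixing time is at least $\epsilon n^{\ell/3}$. So when $r\neq\ln 2$ and $\Lambda\to\infty$, no $c$ gives both rapid mixing and $\pi_c(S)\ge n^{-O(1)}$.

### Random starts

**Theorem 4.** *For every integer $a\ge1$ there are $r_0,\Lambda_0>0$ with the following property. Consider the Equal Frequency Model with $r\le r_0$ and $\Lambda\ge\Lambda_0$, and let $c=c_n\ge0$ be any sequence chosen independently of the data. Then w.h.p., over the matrix and the chain, the uniformly started Dendrix chain has overlap at most $2a$ throughout its first $n^a$ steps.*

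**Theorem 5.** *Change the passenger frequency in Definition 1 to $\lambda/k$, where $\lambda>0$ is fixed and $(r-\lambda)(2e^{-\lambda}-1)<0$. There is $x_0\in(0,1)$ such that w.h.p. the following holds for all $c\ge0$. With probability $1-o(1)$, the uniformly started Dendrix chain has overlap below $x_0k$ throughout its first $n^{x_0k/2}$ steps.*

# Supplemental Material

## A. Preliminaries

Put $L=\ln n$ and $s=\sqrt{mpL}$, so that $\Lambda=s/(mp^2)$. The ratios
$$s/L=mp/s\ge\sqrt{Kr}$$
exceed any required constant once $K$ is large.

A patient with $x$ mutations in $M$ contributes $0$ to $W(M)$ if $x=0$, and $2-x$ otherwise. This score is 1-Lipschitz in $x$, and $|W|\le mk$ on $\Omega$.

For a gene set $R$, let $\sigma(R)_i$ be $-1$ if $i\in\Gamma(R)$ and $+1$ otherwise. If $J$ is an exclusive set of genes outside $R$, and $y$ is the indicator vector of $\Gamma(J)$, then
$$W(R\cup J)=W(R)+\langle\sigma(R),y\rangle.\tag{1}$$

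Besides the Chernoff and Hoeffding bounds, we use three standard estimates.

**(E1)** Let $Y=\sum Y_i$ have independent terms, with $|Y_i|\le N_i$ and $\sum\mathbb E[N_i^2e^{N_i}]\le V$. Since $e^x\le1+x+x^2e^{|x|}/2$, we have $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2V/2}$ for $|t|\le1$. Hence $\Pr(|Y-\mathbb EY|\ge b)\le2e^{-b^2/(2V)}$ for $0\le b\le V$. If $N$ is a sum of independent Bernoulli variables and $\mathbb EN=O(1)$, then $\mathbb E[N^2e^N]\le\mathbb Ee^{3N}-1=O(\mathbb EN)$.

**(E2)** Let $F$ be a function of $d$ independent Bernoulli$(u)$ bits that changes by at most 1 when one bit changes. Then $\operatorname{Var}F\le du$ and $\Pr(F>\mathbb EF+b)\le e^{-b^2/(2du+b)}$ (McDiarmid 1998).

**(E3)** Let $P$ be a law under which one column has independent Bernoulli$(p)$ entries, independent of everything else. Let $Q$ be obtained by changing the mean of each of these entries to $p+\varepsilon$ or $p-\varepsilon$. By Cauchy–Schwarz, $Q(E)^2\le P(E)\exp\big(m\varepsilon^2/(p(1-p))\big)$ for every event $E$.

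**Lemma 1.** *There is an absolute constant $C_0$ such that w.h.p.:*

*(i) Every $M\in\Omega_j$ with $j<k$ has a neighbor $M^+\in\Omega_{j+1}$ with $W(M^+)-W(M)\ge jmp^2/2-C_0s$.*

*(ii) $S$ is the unique maximizer of $W$ on $\Omega$.*

*(iii) For every set $R$ of fewer than $k$ passengers, at least $n^{1/2}$ passengers $w\notin R$ satisfy $\langle\sigma(R),A_w\rangle\ge p\langle\sigma(R),\mathbf1\rangle+s/2$.*

*(iv) Every gene has between $mp-3s$ and $mp+3s$ mutations, and every gene of $S$ has at most $mp+s/16$.*

*Proof.* A set of overlap $j$ has mean weight $\bar W_j=m[2-2(1-jp)(1-p)^{k-j}-r]$. Since $(1-p)^{k-1}\ge1/e$,
$$\bar W_{j+1}-\bar W_j=2jmp^2(1-p)^{k-j-1}\ge jmp^2/2.$$

Fix $M\in\Omega_j$ and put $d=k-j$. List $M\setminus S=\{v_1,\dots,v_d\}$ and $S\setminus M=\{g_1,\dots,g_d\}$. Consider
$$Y=\sum_{t=1}^d\big[W(M-v_t+g_t)-W(M)\big],\qquad Y'=W(S)-W(M).$$
In either quantity, a patient's contribution is bounded in absolute value by that patient's number of mutations in $M\triangle S$. So (E1) applies with $V=O(mdp)$. For a large $C_0$, both quantities are within $C_0ds$ of their means, except with probability $4n^{-3d}$. There are at most $(nk)^d$ choices of $M$, so w.h.p. this holds for all $M$.

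The largest term of $Y$ gives (i). Also $\mathbb EY'\ge d(k-1)mp^2/4\ge drmp/8>C_0ds$, which gives (ii).

For (iii), condition on the columns of $R$. Change the mean of entry $i$ of $A_w$ to $p+0.6\,\sigma(R)_i\,s/m$. Under the new law, the stated inequality has probability at least $1/2$ by Chebyshev's inequality. By (E3), its original probability is at least $n^{-0.4}/4$. The passengers outside $R$ are independent, so (iii) fails for $R$ with probability $e^{-\Omega(n^{0.6})}$. There are at most $n^k$ sets $R$.

Part (iv) follows from Chernoff bounds and $k=n^{o(1)}$. ∎

## B. Proof of Theorem 1

Part 1 is Lemma 1(ii). If two genes are not both in $S$, their number of shared patients is Binomial$(m,p^2)$. This is zero with probability at most $e^{-mp^2}$, and a union bound gives part 2.

Suppose $\Lambda\le1/C$, so that $mp^2\ge Cs\ge CL$. W.h.p. every pair not contained in $S$ shares at least $mp^2/2$ patients. By Lemma 1(iv), such a pair weighs at most $2mp+6s-mp^2$, while a pair in $S$ weighs at least $2mp-6s$. So the first pair lies in $S$. Adding a passenger to a nonempty subset of $S$ gains at most $mp+3s-mp^2$, while adding a pathway gene gains at least $mp-3s$. Hence the algorithm returns $S$.

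Suppose $\Lambda\ge C$. W.h.p. every pair shares at most $2mp^2+8L$ patients. Lemma 1(iii) with $R=\emptyset$ then gives a passenger pair of weight at least $2mp+s-4mp^2-16L$. This exceeds $2mp+s/8$, which bounds the weight of every pair in $S$. So the first pair is not contained in $S$. ∎

## C. Proof of Theorem 2

We use canonical paths along an ascending tree, as in Yang et al. (2016) and Chen et al. (2024), and allow the first steps of a path to descend.

Let $j_0=\lceil4C_0\Lambda\rceil$, $c=12L/(j_0mp^2)$, and $\pi=\pi_c$. The map $M\mapsto M^+$ of Lemma 1(i) defines a tree rooted at $S$, of depth $k$. A step from overlap $j\ge j_0$ multiplies $\pi$ by at least $n^3$. A step from overlap $j<j_0$ multiplies it by at least $n^{-12C_0\Lambda/j_0}$.

Fix $y\ne S$. At most $(nk)^t$ descendants $x$ lie $t$ levels below $y$, and each satisfies
$$\pi(x)\le n^{12C_0\Lambda}\,n^{-3\max(t-j_0,0)}\min\{\pi(y),\pi(y^+)\}.$$
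So the subtree of $y$ has mass at most $D\min\{\pi(y),\pi(y^+)\}$, where
$$D=k(nk)^{j_0}n^{12C_0\Lambda}\le k^2n^{1+20C_0\Lambda}.$$

Let $P$ be the transition matrix, and let $h$ be any function with $h(S)=0$. Cauchy–Schwarz along each path gives
$$\sum_x\pi(x)h(x)^2\le kD\sum_{y\ne S}\min\{\pi(y),\pi(y^+)\}\big(h(y)-h(y^+)\big)^2\le nk^2D\,\langle h,(I-P)h\rangle_\pi.$$
Thus the eigenvalues of $P$ restricted to $\Omega\setminus\{S\}$ are at most $1-1/(nk^2D)$. They are at least $-1+2k/n$, because every holding probability is at least $k/n$.

The chain started at $x$ therefore avoids $S$ for $t$ steps with probability at most $\pi(x)^{-1/2}e^{-t/(nk^2D)}$. Finally, $\ln(1/\pi(x))\le kL+2cmk=n^{o(1)}$, so $t=n^{3+20C_0\Lambda}$ suffices. ∎

## D. Proof of Theorem 3

We compare $\ell$ pathway genes with $\ell$ independent genes whose frequency is slightly shifted. The shift is worth more than exclusivity, yet it is too small to make these genes stand out among the passengers.

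Since $\ell\ge1$, we have $m=n^{o(1)}$. Fix $c\ge0$. Let $p'=p\pm s/(4m)$, taking $+$ if $r<\ln2$ and $-$ otherwise. Put $u=\ell p$ and $u'=\ell p'$. Both are small when $K$ is large, because $u\le\Lambda p=s/(mp)$.

For $y\in[0,1]^m$, define
$$F(y)=\ln\sum_R\exp\big(c[W(R)+\langle\sigma(R),y\rangle]\big),$$
where $R$ ranges over sets of $k-\ell$ passengers. Let $\Phi(u)$ be the mean of $F(y)$, given the passenger columns, when $y$ has independent Bernoulli$(u)$ entries. Each of Steps 1–3 fails with probability $n^{-\Omega(1)}$, uniformly in $c$.

**Step 1: shifted independent genes are unlikely to be selected.** Add auxiliary genes $X_1,\dots,X_\ell$ with independent Bernoulli$(p')$ entries. Let $Z_j$ be the sum of $e^{cW(R\cup\{X_1,\dots,X_j\})}$ over sets $R$ of $k-j$ passengers. In particular, $Z_0=\sum_{M\in\Omega_0}e^{cW(M)}$.

Suppose first that $X_{j+1}$ had frequency $p$. It would then be exchangeable with the $n-k$ passengers. The ratio $Z_{j+1}/(Z_j+Z_{j+1})$ is the Gibbs probability of including it when $k-j$ of these $n-k+1$ genes are chosen. So the mean of this ratio would be $(k-j)/(n-k+1)$, and the event $Z_{j+1}\ge n^{-1/2}Z_j$ would have probability at most $n^{-1/2+o(1)}$.

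The factor in (E3) is at most $n^{1/8}$, so the true probability of this event is at most $n^{-3/16+o(1)}$. Hence $\ln Z_\ell\le\ln Z_0-\ell L/2$, except with probability $n^{-1/6}$.

Outside a set of passenger matrices of probability $2n^{-1/6}$, this inequality has conditional probability at least $1/2$. A mean is within one standard deviation of a median, so (E2) gives
$$\mathbb E[\ln Z_\ell\mid\text{passengers}]\le\ln Z_0-\ell L/2+c\sqrt{mu'}.$$

A Binomial$(\ell,p')$ variable $N$ can be coupled to a Bernoulli$(u')$ variable that is at least $\min(N,1)$. Their mean absolute difference is at most $2\,\mathbb E\max(N-1,0)\le u'^2$. Apply this coupling to each patient. Since $mu'^2\le2\ell^2mp^2\le\kappa\ell s/64$ and $\sqrt{mu'}=o(\ell s)$, we obtain
$$\Phi(u')\le\ln Z_0-\ell L/2+c\kappa\ell s/32.\tag{2}$$

**Step 2: the shift raises the weight.** Each $\sigma(R)_i$ has mean $2(1-p)^{k-\ell}-1$, which is within $\kappa/4$ of $2e^{-r}-1$. By Hoeffding's inequality and a union bound,
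$$\pm\langle\sigma(R),\mathbf1\rangle\ge\kappa m/2\quad\text{for all }R,$$
with the sign chosen above.

Let $y$ have Bernoulli$(u)$ entries. Apply (E1) with $V=emu$ and $t=\kappa/(4e)$ to get
$$\mathbb E_y\max_R|\langle\sigma(R),y-u\mathbf1\rangle|\le\frac{\ln(2n^k)}t+\frac{tV}2\le\frac{\kappa mu}4.$$
The last inequality holds because $mu\ge\kappa s/(256p)\ge\kappa ks/256$, which is a large multiple of $kL$.

If $u'>u$, form $y'$ by turning each zero of $y$ into a one with probability $(u'-u)/(1-u)$. If $u'<u$, turn each one into a zero with probability $(u-u')/u$. In both cases $y'$ has Bernoulli$(u')$ entries, and the last two displays give
$$\mathbb E_y\min_R\big\langle\sigma(R),\mathbb E[y'\mid y]-y\big\rangle\ge|u'-u|\,\kappa m/4=\kappa\ell s/16.$$
The function $F$ is convex, so Jensen's inequality yields
$$\Phi(u')\ge\Phi(u)+c\kappa\ell s/16.\tag{3}$$

**Step 3: all subsets of the pathway.** For an $\ell$-set $J\subset S$, the indicator $y_J$ of $\Gamma(J)$ has independent Bernoulli$(u)$ entries and is independent of the passengers. By (1), $\sum_{M\cap S=J}e^{cW(M)}=e^{F(y_J)}$.

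By (E2), $F(y_J)\le\Phi(u)+c\kappa\ell s/64$, except with probability $n^{-\Omega(\ell)}$. There are at most $k^\ell=n^{o(\ell)}$ sets $J$. Combining this with (2) and (3),
$$\frac{\pi_c(\Omega_\ell)}{\pi_c(\Omega_0)}\le k^\ell\,n^{-\ell/2}\,e^{-c\kappa\ell s/64}.\tag{4}$$

**Step 4: all temperatures.** W.h.p., (4) holds on a grid of spacing at most $1/(2mk)$ in $[0,2kL]$ that includes both endpoints, because such a grid needs only $n^{o(1)}$ points. The logarithm of the ratio in (4) is $2mk$-Lipschitz in $c$. So the ratio is at most $n^{-\ell/3}$ on the whole interval.

At $c=2kL$, (4) makes the ratio smaller than $n^{-k}$. This forces $\max_{\Omega_\ell}W<\max_{\Omega_0}W$. Weights are integers, so for all $c\ge2kL$ the ratio is at most $n^ke^{-c}\le n^{-k}$.

Finally, the initial law is at most $\pi_c/\pi_c(\Omega_0)$ pointwise, and stationarity preserves this bound. A union bound over $t$ steps completes the proof. ∎

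## E. Proof of Theorem 4

Let $T=n^a$. Since $\Lambda\ge\Lambda_0$, we have $m=n^{o(1)}$.

### E.1 Networks and loads

A *network* is a finite graph with positive weights $\omega_z$ on its vertices and edges, together with a positive source $\mu$ on its vertices. We call the vertices and edges *cells*.

Start a continuous-time walk from $\mu$. At $x$, it jumps to $y$ at rate $\omega_{xy}$ and stops at rate $\omega_x$. Let $f(x)$ be the expected time spent at $x$. Then $\nu(x)=\omega_xf(x)$ is the mass stopping at $x$, and $\omega_{xy}f(x)$ is the expected number of jumps from $x$ to $y$. Balancing arrivals and departures gives, for every function $h$,
$$\sum_x(\mu(x)-\nu(x))h(x)=\sum_{\{x,y\}}\omega_{xy}\big(f(x)-f(y)\big)\big(h(x)-h(y)\big).\tag{5}$$

Define the *load* of a cell by
$$\varphi_x=\nu(x),\qquad\varphi_{xy}=\omega_{xy}\big(f(x)-f(y)\big)\ln\frac{f(x)}{f(y)}.$$
Loads are nonnegative, and the edge loads measure entropy dissipation. If $\mu$ is a probability measure and $|\ln f|\le H$, then (5) with $h=\ln f$ shows that the edge loads sum to at most $2H$.

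For a function $U$ on $\Omega$, the *Metropolis network* has a uniform source and weights
$$\omega_x=e^{U(x)},\qquad\omega_{xy}=\frac T{nk}\min\{e^{U(x)},e^{U(y)}\}.$$
When $U=cW$, its jumps are those of the Dendrix chain, stopped independently with probability $1/(1+T)$ before each step. That chain survives $T$ steps with probability at least $1/e$.

For a probability source, $\mu(x)/(\omega_x+\sum_y\omega_{xy})\le f(x)\le1/\omega_x$. So we may take
$$H=cmk+kL+\ln(1+2T).$$
This value remains valid if we restrict to a subset of $\Omega$ with a uniform source and multiply some vertex weights by $1+T$.

The next lemma compares two networks. Its useful feature is that each changed cell may be charged to whichever network loads it less.

**Lemma 2.** *Consider two networks on the same graph, the second marked by primes. Suppose that $\mu$ is a probability measure and $|\ln f|\le H$, with $H\ge1$. Let $\mathcal C$ contain every cell whose two weights differ, and put $\rho_z=\max(\omega_z/\omega'_z,\ \omega'_z/\omega_z)$. If*
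$$\eta=\|\mu-\mu'\|_1+\sum_{z\in\mathcal C}\rho_z\min(\varphi_z,\varphi'_z)\le1,$$
*then $\sum_{z\in\mathcal C}\varphi_z=O(H^{3/2}\sqrt\eta)$, with an absolute implied constant.*

*Proof.* Let $u=(f-f')/(f+f')$. Apply (5) to the first network with $h=2u-u^2$ and to the second with $h'=-2u-u^2$. Adding the two identities gives
$$2\sum_x\mu u^2+\sum_xV_x+\sum_eE_e\le3\|\mu-\mu'\|_1.\tag{6}$$
Here $V_x=2u(\nu-\nu')-u^2(\nu+\nu')$, and $E_e$ is the sum of the two terms for edge $e$.

*Vertices.* If $x\notin\mathcal C$, then $V_x=u^2(\nu+\nu')$. If $x\in\mathcal C$, we claim that
$$V_x\ge(\nu+\nu')/2-O\big(\rho_x\min(\nu,\nu')\big).$$
By symmetry, assume $\nu'\le\nu$. If $\nu\le20\rho_x\nu'$, the claim follows from $V_x\ge-3(\nu+\nu')$. Otherwise $f>20f'$, so $V_x\ge0.99\nu-3\nu'\ge(\nu+\nu')/2$.

*Edges.* Identify an edge with $[0,1]$. Extend $f$ and $f'$ linearly along it, and extend $u$ by its formula. Let $\xi$ and $\xi'$ be the derivatives of $\ln f$ and $\ln f'$, and set
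$$q=\frac{8f^2f'^2}{(f+f')^3}\le2\min(f,f'),\qquad G_e=\omega_e\int q\,(\xi-\xi')^2.$$
The derivative of $u$ is $\dot u=2ff'(\xi-\xi')/(f+f')^2$. Direct calculation gives
$$\varphi_e=\omega_e\int f\xi^2,\qquad E_e=\int q\,(\omega_e\xi-\omega'_e\xi')(\xi-\xi').$$

Thus $E_e=G_e$ for $e\notin\mathcal C$. In general, write $\omega\xi-\omega'\xi'$ either as $\omega(\xi-\xi')+(\omega-\omega')\xi'$ or as $\omega'(\xi-\xi')+(\omega-\omega')\xi$. Completing the square and using $(\omega-\omega')^2\le\rho\,\omega\omega'$ gives both
$$E_e\ge\tfrac12G_e-\rho_e\varphi'_e\qquad\text{and}\qquad E_e\ge\tfrac12G_e/\rho_e-\rho_e\varphi_e.$$

Let $\mathcal Y$ be the set of edges of $\mathcal C$ with $\varphi_e<\varphi'_e$. Use the second bound on $\mathcal Y$ and the first on the other edges of $\mathcal C$. Then (6) gives
$$\sum_x(\mu+\nu)u^2+\sum_{x\in\mathcal C}\nu(x)+\sum_{e\notin\mathcal Y}G_e+\sum_{e\in\mathcal Y}G_e/\rho_e=O(\eta).\tag{7}$$
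This bounds the vertex loads in $\mathcal C$. The loads on $\mathcal Y$ sum to at most $\eta$.

*The remaining edge loads.* We split each load using the cutoff $\chi=1-(1-u^2)^2$. From $1-u^2=4ff'/(f+f')^2$ and $|\dot\chi|\le2|\dot u|$, we get
$$0\le\chi\le2u^2,\qquad(1-\chi)f\le2q,\qquad f\dot\chi^2\le2q(\xi-\xi')^2.$$

For an edge $e\in\mathcal C\setminus\mathcal Y$, it follows that
$$\omega_e\int(1-\chi)f\xi^2\le4G_e+8\rho_e\varphi'_e.$$
These terms sum to $O(\eta)$.

For the complementary part, apply (5) with $h=\chi\ln f$. Cauchy–Schwarz on each edge gives
$$\sum_e\omega_e\int\chi f\xi^2\le2H\sum_x(\mu+\nu)u^2+H\sum_e\sqrt{2\varphi_eG_e}.$$
By (7) and $\sum_e\varphi_e\le2H$, the edges outside $\mathcal Y$ contribute $O(\sqrt{H\eta})$ to the last sum. By (7) and $\sum_{e\in\mathcal Y}\rho_e\varphi_e\le\eta$, the edges in $\mathcal Y$ contribute $O(\eta)$. The right side is therefore $O(H^{3/2}\sqrt\eta)$. ∎

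### E.2 Low temperatures: $cs\ge16aL$

We show that w.h.p. no pathway gene is accepted in the first $T$ steps.

Call a move *big* if it raises $W$ by at least $s/4$. Let $N_+$ and $N_-$ be the expected numbers of big moves and of their reverses, before stopping. Then $N_-\le Te^{-cs/4}\le e^{-cs/8}$. The log-sum inequality, applied to the loads of these edges, gives
$$(N_+-N_-)\ln(N_+/N_-)\le2H.$$
Hence $N_+\le1+16H/(cs)=n^{o(1)}$, uniformly in $c$. The expected number of big moves in the first $T$ steps is at most $eN_+$.

Call a step *loose* if, once $v$ is chosen, at least $n^{1/2}$ choices of $w$ would give a big move. A loose step makes a big move with probability at least $n^{-1/2}$. So the expected number of loose steps among the first $T$ is at most $n^{1/2+o(1)}$. Each proposes a pathway gene with probability $k/n$. Thus w.h.p. no loose step proposes one.

W.h.p. the start has overlap zero. Until it first accepts a pathway gene, the chain agrees with an auxiliary chain that rejects all pathway genes. The auxiliary chain is independent of the pathway columns.

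Let $R=M-v$ be one of the $T$ sets that the auxiliary chain encounters, and put $b_R=p\langle\sigma(R),\mathbf1\rangle$. For $g\in S$,
$$\langle\sigma(R),A_g\rangle-b_R=\big(|\Gamma(g)|-mp\big)-2\big(|\Gamma(g)\cap\Gamma(R)|-p|\Gamma(R)|\big).$$
By Lemma 1(iv), w.h.p. the first bracket is at most $s/16$, and the passenger columns ensure $|\Gamma(R)|\le2rm$. Given such passenger columns, the second bracket is below $-s/32$ with probability at most $n^{-1/(4096r)}$, by Chernoff's bound. Take $r_0\le1/(4096(a+1))$. Then w.h.p. $\langle\sigma(R),A_g\rangle\le b_R+s/8$ for all these $R$ and all $g\in S$.

Suppose that a proposal of $g\in S$ at such a step changes $W$ by at least $-s/8$. Then $\langle\sigma(R),A_v\rangle\le b_R+s/4$, so the step is loose by Lemma 1(iii). W.h.p. this never happens. Every other pathway proposal is accepted with probability at most $e^{-cs/8}\le T^{-2}$. A union bound finishes this case.

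### E.3 High temperatures: $cs<16aL$

Now $H=n^{o(1)}$, and
$$c\le16a/\sqrt{Kr},\qquad c^2mp\le256a^2L,\qquad cmp^2\le16aL/\Lambda.\tag{8}$$
Set $\ell=2a+1$. By symmetry, we may choose $S$ uniformly at random.

**Coupling with a matrix that has no pathway.** Consider the entries of one patient in $S$. Let $Q_1$ be their law in Definition 1, and let $Q_0$ be the law of independent Bernoulli$(p)$ entries. The law $Q_1$ exceeds $Q_0$ exactly on the singletons, so their total variation distance is
$$\gamma=r\big(1-(1-p)^{k-1}\big)\le r^2.$$
For $b\in\{0,1\}$, write $Q_b=\min(Q_0,Q_1)+\gamma Q_b^*$. Then $Q_1^*$ picks one uniform gene. Under $Q_0^*$, each gene is also mutated with probability $1/k$, because $Q_0$ and $Q_1$ have equal marginals. Moreover, $Q_0^*\le Q_0/\gamma$.

Declare each patient *special* independently with probability $\gamma$. For the other patients, draw the entries in $S$ from the normalized common part. Let $B$ record $S$, these entries, the passenger columns, and the set $I$ of special patients.

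Complete $B$ to a matrix $A^b$ by drawing the missing entries from $Q_b^*$, independently for each special patient. Then $A^1$ follows Definition 1, while $A^0$ has independent entries and is independent of $S$. W.h.p. $|I|\le2\gamma m$, and we use conditional expectations given $B$ only on this event.

Let $W^b$ be the weight in $A^b$, and define
$$W^B=\mathbb E[W^1\mid B],\qquad\psi^b=c(W^b-W^B).$$
Both $\psi^0$ and $\psi^1$ vanish on $\Omega_0$.

**Large perturbations are rare.** Fix $M$ of overlap $j\le\ell$. For $i\in I$, let $y_i$ count the mutations of patient $i$ in $M\cap S$, in the matrix $A^b$. These mutations change the patient's score by some $Y_i$ with
$$|Y_i|\le y_i,\qquad|Y_i-\sigma(M\setminus S)_i\,y_i|\le2\max(y_i-1,0).$$

For both values of $b$,
$$\mathbb Ey_i=j/k,\qquad\mathbb E\max(y_i-1,0)\le\frac{\ell^2p^2}{2\gamma},\qquad\mathbb E[y_i^2e^{y_i}]\le\frac{e\ell}k+O\Big(\frac{\ell^2p^2}\gamma\Big).$$
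Thus $W^b(M)-W^B(M)$ has conditional mean at most $2\ell^2mp^2$ in absolute value. For large $k$, (E1) applies to it with $V=6\ell rmp$. By (8), whenever $|t|c\le1$,
$$\mathbb E[e^{t\psi^b(M)}\mid B]\le\exp\Big(\big(32|t|a\ell^2/\Lambda+768t^2a^2\ell r\big)L\Big).$$

Take $|t|=1+10(a+2)$. Choose $r_0$ and $\Lambda_0$ so that the right side is at most $n$, and choose $K$ so that $|t|c\le1$.

For a cell $z$ whose vertices have overlap at most $\ell$, let $\psi^b_z$ be the largest value of $|\psi^b|$ at those vertices. Then
$$\mathbb E\big[e^{\psi_z^b}\,\mathbf1\{\psi^b_z>L/10\}\mid B\big]\le4n^{-a-1}.\tag{9}$$

**Three networks.** Work on the graph of sets with overlap at most $\ell$. Let $\mathcal C$ consist of its vertices of positive overlap and the edges incident to them.

Let $\mathcal N^B$ and $\mathcal N^1$ be the Metropolis networks of $cW^B$ and $cW^1$ on this graph, with the vertex weights on $\Omega_\ell$ multiplied by $1+T$. The network $\mathcal N^B$ is determined by $B$.

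Let $f^0$ and $\nu^0$ belong to the Metropolis network of $cW^0$ on all of $\Omega$. That network is independent of $S$. Hence:

- Its cells that involve a gene of $S$ have expected total load at most $(1+2H)k(k+1)/n$.
- For every $j$, $\mathbb E\nu^0(\Omega_j)\le(k^2/n)^j$.

Form $\mathcal N^0$ by restricting this network to our graph. For each deleted edge $xy$ with $x\in\Omega_\ell$, add $\omega_{xy}$ to the weight of $x$, and add $\omega_{xy}f^0(y)$ to the source at $x$. The restriction of $f^0$ still satisfies (5).

This operation multiplies the weights and loads of the vertices in $\Omega_\ell$ by at most $1+T$. The new source differs from the uniform source by at most $T\nu^0(\Omega_{\ell+1})+(k^2/n)^{\ell+1}$ in total mass.

**From $\mathcal N^0$ to $\mathcal N^B$.** Apply Lemma 2 with $\mathcal N^B$ as the unprimed network. We have $\rho_z\le e^{\psi^0_z}$, with an extra factor $1+T$ at the vertices of $\Omega_\ell$.

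Charge the cells with $\psi^0_z\le L/10$ to $\mathcal N^0$. Their expected contribution to $\eta$ is at most
$$n^{0.1}\Big[(1+2H)\frac{k(k+1)}n+(1+T)^2\Big(\frac{k^2}n\Big)^\ell\Big]=n^{-0.9+o(1)}.$$

Charge the other cells to $\mathcal N^B$. Its loads are determined by $B$, so by (9) their expected contribution is at most
$$4(1+T)(1+2H)n^{-a-1}=n^{-1+o(1)}.$$

The expected difference of the sources is smaller still. Thus w.h.p. $\eta\le n^{-0.8}$, and the load of $\mathcal C$ in $\mathcal N^B$ is at most $n^{-0.4+o(1)}$.

**From $\mathcal N^B$ to $\mathcal N^1$.** Apply Lemma 2 again, with $\mathcal N^1$ unprimed, and charge every cell to $\mathcal N^B$. The sources agree, and $\rho_z\le e^{\psi^1_z}$.

The cells with $\psi_z^1\le L/10$ contribute at most $n^{0.1}\cdot n^{-0.4+o(1)}$. By (9), the others have expected contribution at most $n^{-a-1+o(1)}$. Hence w.h.p. the load of $\mathcal C$ in $\mathcal N^1$ is at most $n^{-0.15+o(1)}$. In particular, the walk on $\mathcal N^1$ stops in $\Omega_\ell$ with probability $o(1)$.

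Until it reaches $\Omega_\ell$, this walk follows the stopped Dendrix chain, apart from an $o(1)$ difference in the initial law. On reaching $\Omega_\ell$, it stops there with probability at least $1/2$, because the stopping rate exceeds the total jump rate. The stopped chain survives $T$ steps with probability at least $1/e$, independently of its moves. Therefore the Dendrix chain reaches overlap $\ell=2a+1$ within $T$ steps with probability $o(1)$. ∎

## F. Proof of Theorem 5

A set of overlap $xk$ has mean weight $(h(x)+o(1))m$, where
$$h(x)=2-2(1-rx)e^{-\lambda(1-x)}-rx-\lambda(1-x).$$
We have $h'(0)=(r-\lambda)(2e^{-\lambda}-1)<0$. Choose $x_0\in(0,1)$ and $\varepsilon>0$ with $h(x_0)<h(0)-3\varepsilon$, and put $\ell=\lfloor x_0k\rfloor$.

Apply (E1) with $V=O(m)$ and take a union bound over $\Omega$. W.h.p. every weight is within $\varepsilon m$ of its mean. Then every set in $\Omega_\ell$ weighs less than $W_*=\min_{\Omega_0}W$.

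The start lies in $\Omega_0$ with probability $1-o(1)$. Conditioned on this, its law is at most $e^{c(W-W_*)}/|\Omega_0|$ pointwise. This measure is stationary, so the bound holds at all times and for every $c\ge0$. At each step, the chain is therefore in $\Omega_\ell$ with probability at most
$$\frac{|\Omega_\ell|}{|\Omega_0|}\le\Big(\frac{k^2}{n-2k}\Big)^\ell=n^{-(1-o(1))x_0k}.$$
A union bound over $n^{x_0k/2}$ steps proves the theorem. ∎

In the example $r=1$, $\lambda=0.9$, Chernoff bounds show that w.h.p. every pathway gene has more mutations than every passenger. Adding a pathway gene to a subset of $S$ gains its full mutation count, while adding a passenger gains at most its own. So the greedy algorithm returns $S$, whose weight $m$ is the largest possible.
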